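# On the relaxation time and the conductance of triangulation Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be the Markov chain which flips a random diagonal in a triangulation of a convex $n$-gon. We show that the relaxation time of $M$ is at least $c\,n^{1+1/\sqrt2}$, where $c>0$ is an absolute constant and $1+1/\sqrt2=1.707\ldots$. This disproves Aldous's conjecture that the relaxation time has order $n^{3/2}$. Viewing $M$ as a walk through the simplexes of an order polyhedron, we also show that its conductance has order exactly $n^{-3/2}$. The bound on the relaxation time carries over to random nearest neighbour interchanges on binary phylogenetic trees.

## 1. A deformed length of words and a lower bound on the relaxation time of triangulation Markov chains

Let $n\ge4$, and let $\Omega$ be the set of triangulations of a convex $n$-gon. Its cardinality is the Catalan number $\mathrm{Cat}_{n-2}$. Each of the $n-3$ diagonals of a triangulation lies in a quadrilateral formed by two triangles. A *flip* replaces it by the other diagonal of that quadrilateral. The *triangulation Markov chain* $M$ has states $T\in\Omega$ and transition probabilities

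$$
p(T,T')=\begin{cases}1/(2n-6)&\text{if $T$ and $T'$ differ by a flip,}\\ 1/2&\text{if }T=T',\\ 0&\text{otherwise.}\end{cases}\tag{1.1}
$$

It is ergodic and reversible, with uniform stationary distribution.

Geometrically, $M$ is a close relative of the order Markov chains of Karzanov and Khachiyan [KK], which move through the simplexes of the canonical triangulation of an order polyhedron. The chain $M$ moves through the simplexes of a different triangulation of the order polyhedron of the poset $2\times(n-2)$; see Section 2.

The *relaxation time* $\tau$ of $M$ is the reciprocal of its spectral gap. Equivalently, $\tau$ is the least number such that

$$
\operatorname{Var}f\le\frac{\tau}{2n-6}\,\mathcal E(f),\qquad 
\mathcal E(f)=\frac1{|\Omega|}\sum_{\{T,T'\}}\bigl(f(T)-f(T')\bigr)^2,\tag{1.2}
$$

for all real functions $f$ on $\Omega$. The sum runs over unordered pairs differing by a flip. The *conductance* of $M$ is

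$$
\alpha=\frac1{2n-6}\min\{\,C(X)/|X| : X\subset\Omega,\ 1\le|X|\le|\Omega|/2\,\},\tag{1.3}
$$

where $C(X)$ is the number of flips from $X$ to $\Omega-X$. Indicator functions in (1.2) give $\tau\ge1/(2\alpha)$.

Molloy, Reed and Steiger [MRS] and McShine and Tetali [MT] proved that $M$ mixes in polynomial time, and [MRS] gave a lower bound of order $n^{3/2}$. Aldous conjectured that $\tau$ has order $n^{3/2}$; see [A2] and the recent account in [AFST]. Eppstein and Frishberg [EF] bounded the mixing time by $O(n^3\log^3n)$, and placed $\alpha$ between constant multiples of $n^{-3/2}/\log n$ and $n^{-3/2}$. Alev, Frishberg, Sarantis and Tetali [AFST] then bounded the relaxation and mixing times by $n^2$ times a power of $\log n$.

Throughout, $c,c_1,c_2$ and $K$ denote positive absolute constants. The values of $c$ and $K$ may change from line to line.

**Theorem 1.** *For every $n\ge4$, the chain (1.1) satisfies*

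$$
\tau\ge c\,n^{1+1/\sqrt2}.\tag{1.4}
$$

No cut accounts for (1.4). In Section 2 we prove the following.

**Theorem 2.** *For every $n\ge4$ and every $X\subset\Omega$ with $1\le|X|\le|\Omega|/2$,*

$$
C(X)\ge\frac{|X|}{26}\sqrt{\frac{\ln(|\Omega|/|X|)}{n}}.\tag{1.5}
$$

*Moreover, $c\,n^{-3/2}\le\alpha\le K n^{-3/2}$.*

**Remark 1.** The mixing time to total variation distance $1/4$ is at least $(\tau-1)\ln2$, see [LP], so it also has a lower bound of the form (1.4). We do not determine the true exponent of $\tau$. The range from $1+1/\sqrt2$ to $2$ remains open.

Theorem 1 rests on a way of measuring the length of a random word which is almost unaffected by certain deletions. A *word* is a finite sequence of distinct numbers from $(0,1)$, called its letters. We define the *deformed length* $h$ recursively. Put $h(\emptyset)=0$. If $w=w'vw''$, where $v$ is the least letter of $w$, put

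$$
1-\sqrt v\,h(w)=(1-\sqrt v)\bigl(1-\sqrt v\,h(w')\bigr)\bigl(1-\sqrt v\,h(w'')\bigr).\tag{1.6}
$$

To first order in $\sqrt v$, this is the recursion $h(w)=1+h(w')+h(w'')$ for the ordinary length. By induction, all three factors on the right of (1.6) lie in $[0,1]$, and

$$
0\le\sqrt v\,h(w)\le1.\tag{1.7}
$$

Call a letter of $w$ *loose* if it is the first letter, the last letter, or adjacent to a smaller letter. Write $w-u$ for the word obtained by deleting the letter $u$, and put

$$
\delta(w)=\sum_{u\text{ loose}}\bigl(h(w)-h(w-u)\bigr)^2.
$$

For $0<r\le1$, draw independent uniform numbers from $(0,1)$ until one of them is at most $r$. Let $W_r$ be the word formed by the numbers preceding that one. For each $l\ge0$, the law of $W_r$ has constant density $r$ on $(r,1)^l$.

**Theorem 3.** *For $0<r\le1$,*

$$
\mathbf E\,h(W_r)\ge\tfrac12\bigl(r^{-1/2}-1\bigr),\qquad 
\mathbf E\,\delta(W_r)\le K r^{\sqrt2-1}.\tag{1.8}
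$$

*Proof.* Split a nonempty word at its least letter. For any nonnegative measurable function $F$ on words, the density of $W_r$ gives

$$
\mathbf EF(W_r)=rF(\emptyset)+r\int_r^1v^{-2}\,\mathbf EF(W_v'\,v\,W_v'')\,dv,\tag{1.9}
$$

where $W_v'$ and $W_v''$ are independent copies of $W_v$.

Put $q=\sqrt r$ and $H=q\,h(W_r)$, so that $0\le H\le1$ by (1.7). Consider the following functions of $r$:

$$
a_1=\mathbf EH,\qquad a_2=\mathbf EH^2,\qquad z=1-\mathbf E(1-H)^2=2a_1-a_2.
$$

By (1.6) and (1.9),

$$
\begin{aligned}
a_1(r)&=r^{3/2}\int_r^1v^{-5/2}\bigl[1-(1-\sqrt v)(1-a_1(v))^2\bigr]dv,\\
a_2(r)&=r^{2}\int_r^1v^{-3}\bigl[1-2(1-\sqrt v)(1-a_1(v))^2+(1-\sqrt v)^2(1-z(v))^2\bigr]dv.
\end{aligned}
$$

Substitute $r=e^{-t}$, so that $q=e^{-t/2}$, and denote $d/dt$ by a dot. All three functions vanish at $t=0$, and

$$
\begin{aligned}
\dot a_1&=-\tfrac32a_1+1-(1-q)(1-a_1)^2=a_1(\tfrac12-a_1)+q(1-a_1)^2,\\
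\dot a_2&=-2a_2+1-2(1-q)(1-a_1)^2+(1-q)^2(1-z)^2.
\end{aligned}
$$

Subtracting the second equation from twice the first, we get

$$
\dot z=a_1+1-2z-(1-q)^2(1-z)^2\ge a_1-z^2.\tag{1.10}
$$

The difference $a_1-(1-q)/2$ vanishes at $t=0$. Whenever it vanishes, its derivative equals

$$
\tfrac q4\bigl[(1-q)+(1+q)^2-1\bigr]>0.
$$

Hence $a_1\ge(1-q)/2$ for all $t\ge0$. This is the first inequality in (1.8).

Next let $\eta=1/\sqrt2-z$. By (1.10),

$$
\dot\eta\le q/2-\eta\,(z+1/\sqrt2).
$$

The difference $\eta-5q/2$ is negative at $t=0$. Since $z\ge0$, its derivative at a first zero would be at most

$$
q\Bigl(\frac12-\frac5{2\sqrt2}+\frac54\Bigr)<0,
$$

which is impossible. Thus $z\ge1/\sqrt2-5q/2$. Integrating in the variable $t$, we obtain

$$
\int_s^t2z\ \ge\ \sqrt2\,(t-s)-10\qquad(0\le s\le t).\tag{1.11}
$$

We turn to $\delta$. Let $w=w'vw''$ as in (1.6). The loose letters of $w$ other than $v$ are exactly the loose letters of $w'$ and of $w''$. For a letter $u$ of $w'$,

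$$
h(w)-h(w-u)=(1-\sqrt v)\bigl(1-\sqrt v\,h(w'')\bigr)\bigl(h(w')-h(w'-u)\bigr),
$$

and the symmetric formula holds for a letter of $w''$. The letter $v$ is loose only if $w'$ or $w''$ is empty. If, say, $w'$ is empty, then

$$
h(w)-h(w-v)=1-\sqrt v\,h(w'')\in[0,1].
$$

Write $D(r)=\mathbf E\,\delta(W_r)$. By (1.7), $D(r)$ is at most $1/r$ times the expected length of $W_r$, so $D$ is locally bounded. Since $W_v$ is empty with probability $v$, independence gives

$$
\mathbf E\,\delta(W_v'\,v\,W_v'')\le2(1-z(v))D(v)+2v.
$$

By (1.9), $D$ is locally absolutely continuous in $t$ and vanishes at $t=0$. Almost everywhere,

$$
\dot D\le-D+2(1-z)D+2e^{-t}=(1-2z)D+2e^{-t}.
$$

Gronwall's inequality and (1.11) now give

$$
D\le2e^{10}\int_0^te^{-s}e^{(1-\sqrt2)(t-s)}ds\le\frac{2e^{10}}{2-\sqrt2}\,r^{\sqrt2-1}.\qquad\square
$$

**Remark 2.** Repeated splitting at the least letter arranges a word into a binary tree, its Cartesian tree. Independently, declare each letter $v$ a source with probability $\sqrt v$, and keep the edge from $v$ to its child $v'$ with probability $\sqrt{v/v'}$. Then the quantity in (1.7) is the probability that the root is connected to a source. Such probabilities are comparable to capacities, by a theorem of Lyons [Ly]. This interpretation motivates (1.6), but the proofs do not use it.

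We now deduce the bound on the relaxation time.

*Proof of Theorem 1.* Since $\tau\ge1$, we may assume that $n$ is large. Identify a triangulation $T$ with its dual plane tree. The leaves are the $n$ sides of the polygon, and the other nodes are the triangles of $T$, each of degree three.

*The test functions.* Give the sides of the polygon independent random *labels* with density $2\xi$ on $(0,1)$. The labels are independent of $T$ and are not changed by flips. *Mark* the four sides with the smallest labels, and let $r$ be the fourth smallest label.

The subtree spanned by the marked leaves has two nodes of degree three, which we call *forks*. It consists of a *central path* between the forks and four *legs* from the forks to the marked leaves. The forks divide the marked leaves into two pairs. Planarity allows two such *pairings*.

From each interior node of these five paths hangs a *branch*, which is a rooted binary tree without marked leaves. Follow the central path, starting from the fork nearer to the leaf with the smallest label, and record the least label of each branch on the way. This produces a word $w=w(T)$ with letters in $(r,1)$. For $j=1,2$ put

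$$
f_j(T)=\begin{cases}\sqrt r\,h(w(T))&\text{if $T$ has the $j$-th pairing,}\\0&\text{otherwise.}\end{cases}
$$

*The effect of a flip.* Fix the labels. Four subtrees are attached to the ends of an interior edge of the dual tree, two at each end. Flipping the edge regroups them into two different pairs. We classify flips by the numbers of marked leaves in the four subtrees.

- $(4,0,0,0)$ or $(3,1,0,0)$. Both forks lie in one subtree. The pairing and the word are unchanged.
- $(2,1,1,0)$. The pairing is unchanged. If the two subtrees with one marked leaf are grouped together, the unmarked subtree is an end branch of the central path. Otherwise it hangs from a leg. So the word is unchanged, or it gains or loses an end letter.
- $(2,2,0,0)$. The pairing is unchanged. The two unmarked subtrees are either consecutive branches of the central path or the two halves of one branch. So the flip transposes two adjacent letters, or replaces them by the smaller one, or reverses such a replacement.
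- $(1,1,1,1)$. The pairing changes. The word is empty both before and after the flip, so $f_1$ and $f_2$ vanish on both triangulations.

Apart from transpositions, every change of the word is therefore the deletion of a loose letter or the reverse operation. If $w$ and $\tilde w$ differ by a transposition of adjacent letters, the larger letter $u$ is loose in both words, and $w-u=\tilde w-u$. Hence

$$
(h(w)-h(\tilde w))^2\le2(h(w)-h(w-u))^2+2(h(\tilde w)-h(\tilde w-u))^2.
$$

A given loose letter of a given triangulation is used in these estimates by at most two flips, those of the two edges of the central path at its node. Consequently,

$$
\mathcal E(f_1)+\mathcal E(f_2)\le4r\,\mathbf E_T\,\delta(w(T)),\tag{1.12}
$$

where $\mathbf E_T$ denotes the average over $\Omega$ with the labels fixed.

*The distribution of the word.* Now let both $T$ and the labels be random. We use the standard decomposition of a random tree along the subtree spanned by sampled leaves (compare [A1]).

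Rooted plane binary trees, counted by leaves, have generating function $b(x)=(1-\sqrt{1-4x})/2$. Call a finite sequence of such trees, each designated left or right, a *string*. Its *size* is its total number of leaves. Strings have generating function

$$
(1-2b(x))^{-1}=(1-4x)^{-1/2}.
$$

Root the dual tree at the leaf with the smallest label. The resulting plane tree, with its three further marked leaves, is uniformly distributed. It corresponds bijectively to a pairing together with five strings of total size $m=n-4$, one for each path. Thus the central string equals a given string of size $k\le m$ with probability

$$
\frac{[x^{m-k}](1-4x)^{-2}}{[x^m](1-4x)^{-5/2}}=\frac{(m-k+1)4^{-k}}{A_m},\qquad A_m=\binom{m+3/2}{m}.\tag{1.13}
$$

Here $A_m$ has order $n^{3/2}$.

The variable $r$ is independent of the marked tree. Since $r^2$ is the fourth smallest of $n$ uniform variables, $r$ has density $8\binom n4r^7(1-r^2)^m$. Given $r$ and the marked tree, the unmarked labels are independent with density $2\xi/(1-r^2)$ on $(r,1)$.

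Define a measure $\nu_r$ on labelled strings by giving each string of size $k$ the measure

$$
r\,4^{-k}\prod_{i=1}^k2\xi_i\,d\xi_i,\qquad r<\xi_i<1.
$$

Omit the initial factor $r$ for a moment. For $v\ge r$, the single branches, left or right, whose labels all exceed $v$ have total mass

$$
2b\bigl((1-v^2)/4\bigr)=1-v.
$$

So the least label of a branch has density $1$ on $(r,1)$. It follows that $\nu_r$ is a probability measure under which the word of the string has exactly the law of $W_r$.

Under $\nu_r$ the size $k$ has probability generating function $r(1-(1-r^2)s)^{-1/2}$. Its mean is therefore $(1-r^2)/(2r^2)$.

By (1.13), the joint law of $r$ and the labelled central string has density

$$
\varphi(r,k)=8\binom n4r^6(1-r^2)^{m-k}\,\frac{m-k+1}{A_m}\qquad(k\le m)
$$

with respect to $dr\,d\nu_r$, and density zero for $k>m$.

Let $I=[3/\sqrt m,\,4/\sqrt m]$. For $r\in I$ we have $\varphi\le K\sqrt n$ for all $k$, and $\varphi\ge c\sqrt n$ for $k\le m/2$. The upper estimate and Theorem 3 give

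$$
\mathbf E\bigl[\mathbf 1_{r\in I}\;r\,\delta(w)\bigr]\le K\sqrt n\int_Ir^{\sqrt2}\,dr\le Kn^{-1/\sqrt2}.\tag{1.14}
$$

For $r\in I$, Markov's inequality gives $\nu_r(k>m/2)\le1/9$. The variable $\sqrt r\,h(W_r)$ lies in $[0,1]$, and by Theorem 3 its mean is at least $7/16$ for large $n$. It is therefore at least $1/4$ with probability at least $1/4$. Since $1/4>1/9$, the lower estimate on $\varphi$ yields

$$
\mathbf P\bigl(r\in I,\ \sqrt r\,h(w)\ge1/4\bigr)\ge c_1.\tag{1.15}
$$

*Both pairings are likely.* The marked sides divide the vertices of the polygon into four arcs $V_1,\dots,V_4$, in cyclic order. By a union bound over pairs of marked sides, some arc has fewer than $\varepsilon n$ vertices with probability at most $16\varepsilon$. Fix $\varepsilon=c_1/32$. We claim that

$$
\text{if all }|V_i|\ge\varepsilon n,\text{ then each pairing occurs in at least }c_2|\Omega|\text{ triangulations.}\tag{1.16}
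$$

A diagonal from $V_1$ to $V_3$ forces one pairing, and a diagonal from $V_2$ to $V_4$ forces the other. Split $V_1$ into two arcs $V'$ and $V''$ of at least $\varepsilon n/3$ vertices each. Consider the triangles with one vertex in each of $V'$, $V''$ and $V_3$. There are at least $\varepsilon^3n^3/9$ of them.

A triangulation contains at most one such triangle. Indeed, choose a side of the polygon in each of the three gaps between these arcs. The triangle must be the node where the paths between the three chosen leaves meet.

A fixed triangle belongs to $\mathrm{Cat}_i\mathrm{Cat}_j\mathrm{Cat}_l$ triangulations, for some $i,j,l\ge0$ with $i+j+l=n-3$. Since $\mathrm{Cat}_i$ has order $4^i(i+1)^{-3/2}$, this number is at least $c\,n^{-3}|\Omega|$. Summing over the triangles, and then repeating the argument for $V_2$ and $V_4$, proves (1.16).

*Conclusion.* Call a labelling *good* if $r\in I$ and all $|V_i|\ge\varepsilon n$. For a good labelling, each $f_j$ vanishes on a fraction at least $c_2$ of $\Omega$. By the Cauchy–Schwarz inequality, $\operatorname{Var}f_j\ge c_2\,\mathbf E_Tf_j^2$. Apply (1.2) to $f_1$ and $f_2$, add, and use (1.12):

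$$
c_2\,\mathbf E_T\bigl[r\,h(w)^2\bigr]\le\frac{2\tau}{n-3}\,\mathbf E_T\bigl[r\,\delta(w)\bigr].
$$

Integrate this over the good labellings. By (1.15) and the choice of $\varepsilon$, the left side becomes at least $c_1c_2/32$. By (1.14), the right side becomes at most $K\tau\,n^{-1-1/\sqrt2}$. This proves (1.4). $\square$

## 2. An isoperimetric inequality in an order polyhedron and the conductance of triangulation Markov chains

We follow the plan of [KK]: a cut in $\Omega$ becomes a surface in a convex polyhedron, and the area of the surface is bounded from below.

Put $N=n-2$, and number the vertices of the polygon $0,\dots,N+1$. The order polyhedron of the poset $2\times N$ is

$$
Q=\{(x,y)\in[0,1]^{2N}: x_1\le\dots\le x_N,\ \ y_1\le\dots\le y_N,\ \ x_k\le y_k\text{ for all }k\}.
$$

Set $x_0=y_0=0$, $x_{N+1}=y_{N+1}=1$ and $g_k=y_k-x_k$. To a chord $(i,j)$ of the polygon, with $i<j$, assign the point $P_{ij}\in Q$ with coordinates

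$$
x_k=\mathbf 1_{j\le k},\qquad y_k=\mathbf 1_{i<k}.
$$

Let $Q(T)$ be the convex hull of the $2N+1$ points assigned to the sides and diagonals of $T$. Then

$$
Q=\bigcup_{T\in\Omega}Q(T)\tag{2.1}
$$

is a triangulation into simplexes of equal volume $\omega=1/(2N)!$. It is the non-crossing triangulation of [PPS] and [SSW]; we recall the short argument.

A combination $\sum\lambda_{ij}P_{ij}$ with nonnegative weights of sum $1$ equals $(x,y)$ exactly when, for every $k$, the chords with right end $k$ have total weight $x_k-x_{k-1}$ and those with left end $k$ have total weight $y_{k+1}-y_k$.

Scan the vertices in order, keeping a stack of mass. At vertex $k$, first remove mass $x_k-x_{k-1}$ from the top (if $k\ge1$), and then add mass $y_{k+1}-y_k$ (if $k\le N$). The removal is possible because it leaves mass $g_k\ge0$. Let $\lambda_{ij}$ be the mass added at $i$ and removed at $j$.

This gives weights supported on non-crossing chords, and any other rule of removal creates a crossing. So every point of $Q$ has exactly one non-crossing representation, and (2.1) is a triangulation. The weights are computed by additions, subtractions and comparisons, so the barycentric coordinates in each $Q(T)$ are affine forms with integer coefficients. The vertices are also integral, and hence each simplex has volume $\omega$.

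Two simplexes share a facet exactly when their triangulations differ by a flip. Suppose that the flip takes place in the quadrilateral $i<j<k<l$, and that $T$ contains $(i,k)$. The number $g_j$ is the total weight of the chords whose ends lie strictly on either side of $j$. In $T$ these are $(i,k)$ and the chords $(i',l')$ with $i'\le i$, $l'\ge l$. Only the latter contribute to $g_k$. Thus the barycentric coordinate opposite to the common facet is

$$
\lambda_{ik}=g_j-g_k.\tag{2.2}
$$

The isoperimetric inequality of [KK] involves the diameter of $Q$, which is too large for our purpose. We use instead the widths of a convex part of $Q$ in the directions (2.2). The following statement and its proof adapt an argument of Bobkov [Bo].

**Theorem 4.** *Let the simplexes of a triangulated convex $d$-dimensional polytope $Q$ be divided into two nonempty classes, with unions $U,V$ of volumes $u,v$. Let $B\subset Q$ be a convex body of volume $\beta>0$. Then*

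$$
\sum_F\operatorname{vol}_{d-1}(F)\operatorname{width}_F(B)\ge u\ln\frac\beta u+v\ln\frac\beta v.\tag{2.3}
$$

*Here $F$ runs over the facets shared by simplexes of different classes, and $\operatorname{width}_F(B)$ is the width of $B$ in the direction normal to $F$.*

*Proof.* The sets $U_\varepsilon=(1-\varepsilon)U+\varepsilon B$ and $V_\varepsilon=(1-\varepsilon)V+\varepsilon B$ lie in $Q$. By the Brunn–Minkowski inequality,

$$
\operatorname{vol}(U_\varepsilon\cap V_\varepsilon)\ge u^{1-\varepsilon}\beta^\varepsilon+v^{1-\varepsilon}\beta^\varepsilon-u-v.
$$

If $a\in U_\varepsilon\cap V_\varepsilon$, the convex set $\{a'\in Q: a\in(1-\varepsilon)a'+\varepsilon B\}$ meets both of the closed sets $U$ and $V$. Being connected, it meets $U\cap V$. Hence

$$
U_\varepsilon\cap V_\varepsilon\subset(1-\varepsilon)(U\cap V)+\varepsilon B.
$$

The set $U\cap V$ consists of the facets $F$ and finitely many faces of smaller dimension. The volume of the set on the right is therefore at most

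$$
\varepsilon\sum_F\operatorname{vol}_{d-1}(F)\operatorname{width}_F(B)+O(\varepsilon^2).
$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. $\square$

*Proof of Theorem 2.* For $\rho>0$ let $B=\{(x,y)\in Q: g_k\le\rho\text{ for all }k\}$. We first show that

$$
\operatorname{vol}B/\operatorname{vol}Q\ge1-4e^{-N\rho^2/8}.\tag{2.4}
$$

Drop the conditions $x_k\le y_k$, so that $x$ and $y$ are independent sorted samples of $N$ uniform variables. Consider the cyclic shifts of the $N+1$ pairs

$$
(x_{k+1}-x_k,\ y_{k+1}-y_k),\qquad k=0,\dots,N.
$$

Each shift preserves the measure and the quantity $\max g_k-\min g_k$. Almost surely, exactly one shift moves the point into $Q$, namely the one starting at the minimum of $g_0,\dots,g_N$. So $\max g_k$ on $Q$ has the same distribution as $\max g_k-\min g_k$ for the independent samples.

The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [Ma] gives

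$$
\mathbf P\bigl(\max_{1\le k\le N}|x_k-k/N|>s\bigr)\le2e^{-2Ns^2},
$$

and the same for $y$. If neither event occurs, then $\max g_k-\min g_k\le4s$. Taking $s=\rho/4$ proves (2.4).

Now let $\theta=|X|/|\Omega|\le1/2$, and choose $\rho$ so that $4e^{-N\rho^2/8}=\theta/4$. Then

$$
\rho^2=\frac8N\ln\frac{16}\theta\le\frac{40}N\ln\frac1\theta.
$$

Apply Theorem 4 with $U=\bigcup_{T\in X}Q(T)$. There are $C(X)$ facets $F$ in (2.3). If $\lambda$ is the form (2.2) belonging to $F$, then $\operatorname{vol}_{2N-1}F=2N\omega\,|\nabla\lambda|$. Since $|\lambda|\le\rho$ on $B$, we also have $\operatorname{width}_F(B)\le2\rho/|\nabla\lambda|$. Dividing (2.3) by $\operatorname{vol}Q=|\Omega|\,\omega$ and using (2.4), we obtain

$$
\frac{4N\rho\,C(X)}{|\Omega|}\ge\theta\ln\frac1\theta+(1-\theta)\ln\frac1{1-\theta}+\ln\Bigl(1-\frac\theta4\Bigr).
$$

The second term on the right is at least $\theta/2$, and the third is at least $-\theta/2$. Since $4\sqrt{40}<26$, this gives (1.5), and hence $\alpha\ge c\,n^{-3/2}$.

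The upper bound on $\alpha$ is known [EF], and it also follows from Section 1. We may assume that $n$ is large. By (1.13), the central string is empty with probability $(m+1)/A_m\le Kn^{-1/2}$. The hypothesis of (1.16) holds with probability at least $1/2$. So for some choice of the marked sides that hypothesis holds and at most $Kn^{-1/2}|\Omega|$ triangulations have an empty central string.

Let $X$ consist of the triangulations with the less frequent pairing. Then $|X|\ge c_2|\Omega|$. Only a triangulation with empty central string admits a flip which changes the pairing, and it admits exactly one. Hence $C(X)\le Kn^{-1/2}|\Omega|$, and (1.3) gives $\alpha\le Kn^{-3/2}$. $\square$

## 3. An application to random walks on phylogenetic trees

A *binary phylogenetic tree* is an unrooted tree with leaves numbered $1,\dots,n$, whose other nodes have degree three. No embedding in the plane is specified. A *nearest neighbour interchange* selects one of the $n-3$ interior edges and regroups the four subtrees at its ends in one of the two other possible ways. Consider the chain which performs each of these $2n-6$ interchanges with probability $1/(4n-12)$, and otherwise stays in place. Its stationary distribution is uniform.

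**Theorem 5.** *For every $n\ge4$, the relaxation time of this chain is at least $c\,n^{1+1/\sqrt2}$.*

*Proof.* Again assume that $n$ is large. Give the leaves independent labels, and define $r$, the marked leaves and the word $w$ as in Section 1. Every phylogenetic tree has exactly $2^{n-2}$ plane embeddings. A uniform tree can therefore be generated by taking a uniform triangulation, numbering the sides in a uniformly random order, and forgetting the embedding of the dual tree. So $(r,w)$ has the same law as before, and (1.14) and (1.15) hold.

There are now three pairings and three functions $f_j$. For any fixed labels, each pairing has probability $1/3$ by symmetry. Hence $\operatorname{Var}f_j\ge\frac23\,\mathbf E_Tf_j^2$.

The classification of flips in Section 1 covers all regroupings of the four subtrees. Each edge now admits two moves, so (1.12) holds for the three functions with $8$ in place of $4$. If $\tau'$ denotes the relaxation time, we obtain

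$$
\frac23\,\mathbf E_T\bigl[r\,h(w)^2\bigr]\le\frac{2\tau'}{n-3}\,\mathbf E_T\bigl[r\,\delta(w)\bigr].
$$

Integrating over the labellings with $r\in I$ gives $c_1/24\le K\tau'\,n^{-1-1/\sqrt2}$. $\square$
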